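# Terminating Column-and-Row Generation in Vehicle Scheduling with Disruptions: A Counterexample and Two Short Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the main theorem of Uçar, Birbil and Muter (2017). It asserts that a termination condition for column-and-row generation guarantees an optimal solution of the linear programming (LP) relaxation of their robust vehicle scheduling model. We show that the theorem is false as stated, already for one depot, one delay and six trips. It therefore has no proof at full strength, and we prove two corrections instead. The first keeps the conclusion: LP optimality holds if the reduced costs are nonnegative and the published inequality is imposed on every family of missing route pairs. The second keeps the hypothesis and uses the original convention that each route column serves at most one disruption. The terminal solution is then optimal for the relaxation strengthened by one valid inequality per disruption, so its value is a lower bound for the integer problem. Both corrections follow in a few lines from one weak duality inequality, without bases or pivots.

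**Keywords:** multi-depot vehicle scheduling; column-and-row generation; termination condition

## 1. Introduction

A bus schedule is easier to repair when two vehicles can exchange their remaining trips after a disruption. Uçar et al. (2017) build this requirement into the multi-depot vehicle scheduling problem. Their model has a variable for each route. It also has a variable and three linking constraints for each pair of routes that permits an exchange.

When routes are generated as needed, the restricted problem lacks rows as well as columns. A termination condition must therefore account for dual variables that have not been computed. Theorem 4.1 of Uçar et al. (2017), which we call the *published theorem*, examines one missing route at a time together with its profitable partners. If routes are viewed as nodes and pairs as edges, this condition examines stars. The theorem concludes that the LP relaxation is solved when no star is profitable. Its proof inverts two augmented basis matrices and follows a degenerate pivot.

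We replace that calculation by weak duality, which also exposes a gap. Overlapping stars share the cost of their common routes, so they can be profitable together when none is profitable alone. We do not prove the published theorem, because it is false.

This paper establishes the following results:

- ◇ The published condition can hold at a solution that is not LP optimal. The smallest of our examples has six trips (Theorem 5.1).
- ◇ With nonnegative reduced costs, testing all families of missing pairs guarantees LP optimality (Theorem 4.1). This test succeeds whenever the current dual solution can be completed to a certificate of optimality (Corollary 4.1).
- ◇ The published condition guarantees that adding a single tested star gives no improvement. If each route column serves at most one disruption, it also gives a lower bound for the integer problem that is at least the LP bound (Theorem 4.2).

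## 2. Related Literature

In this section, we review the work on termination conditions and then give the sources of our arguments.

Muter et al. (2013) develop column-and-row generation for linear programs with column-dependent rows. Their thinking-ahead approach assigns dual values to missing rows before those rows are generated. Muter et al. (2018) study the same class through Benders decomposition, and Spliet (2024), cited here from memory, gives a simplified account of column-and-row generation. Uçar et al. (2017) apply the method to vehicle scheduling and propose the condition examined here in order to terminate earlier. We know of no later proof, correction or refutation of their theorem. The closest precedent is Muter et al. (2010), who show that an optimality condition proposed for a different routing model is incorrect.

Our tools are classical. Rhys (1970) and Balinski (1970) study the selection of activities that share fixed costs and solve it by network flows. Our corrected test is an instance of their problem. Inequalities of the same form characterize graph orientations with bounded degrees (Hakimi 1965). The integration over level sets in Appendix B is a standard device, used for example by Charikar (2000) for the densest subgraph LP. Our contribution is the counterexample and the application of these tools to the termination condition.

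## 3. Vehicle Scheduling Problem with Disruptions

In this section, we state the model and the published theorem.

Let $T$, $D$ and $K$ be finite nonempty sets of trips, depots and disruptions. One trip can follow another if a vehicle can finish the first and relocate in time for the second. A *route* leaves a depot, performs a nonempty sequence of such trips and returns to the same depot. Its cost $c_r$ is the sum of its arc costs. Let $R$ be the set of routes. The binary parameters $a_{tr}$ and $b_{rd}$ indicate that route $r$ covers trip $t$ and belongs to depot $d$. Depot $d$ has $C^d$ vehicles.

For each $k\in K$, the set $P(k)$ consists of the ordered pairs $(r,q)$ of routes that can be swapped to recover from $k$. The two routes must have the same depot and no common trip. When $k$ is the delay of a trip $t$, route $r$ must contain consecutive trips $t,t'$ and route $q$ consecutive trips $s,s'$, where $s'$ can follow the delayed $t$ and $t'$ can follow $s$. The analogous rule for extra trips is not needed, since Section 4 applies to arbitrary sets of pairs of distinct routes.

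Let $P$ be the disjoint union of the sets $P(k)$. For $\mathcal F\subseteq P$, let $V(\mathcal F)$ be the set of routes occurring in its pairs. The model, denoted by (**RMDVSP**), is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{r\in R}c_ry_r, &&&&(1)\\
\text{subject to}\quad&\sum_{r\in R}a_{tr}y_r=1, &&t\in T,&&(2)\\
&\sum_{r\in R}b_{rd}y_r\le C^d, &&d\in D,&&(3)\\
&\sum_{p\in P(k)}x_p\ge1, &&k\in K,&&(4)\\
&y_r-x_p\ge0,\quad y_q-x_p\ge0, &&p=(r,q)\in P,&&(5)\\
&y_r+y_q-x_p\le1, &&p=(r,q)\in P,&&(6)\\
&y_r,x_p\in\{0,1\}, &&r\in R,\ p\in P.&&(7)
\end{aligned}
$$

The LP relaxation replaces (7) by $y,x\ge0$. The upper bounds of one follow from (2) and (5). We write $Z_{IP}$ and $Z_{LP}$ for the two optimal values, with $Z_{IP}=+\infty$ if there is no integer solution.

The *short restricted master problem* (SRMP) is the LP relaxation restricted to a set $\bar R\subseteq R$ and to the sets $\bar P(k)$ of all pairs with both routes in $\bar R$. The pairs in $N(k)=P(k)\setminus\bar P(k)$ are called *missing*. We write $\bar P$ and $N$ for the unions over $k$.

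Fix an optimal solution $(\bar y,\bar x)$ of a feasible SRMP, extend it by zeros, and let $\bar Z$ be its value. Fix also an optimal dual solution of the SRMP. Its components for (2)–(6) are, in order, $u_t\in\mathbb R$, $v_d\le0$, $z_k\ge0$, $\gamma^1_p,\gamma^2_p\ge0$ and $\gamma^3_p\le0$. Put $z_p=z_k$ for $p\in P(k)$. The reduced cost of $r\in R$ is

$$
\bar c_r=c_r-\sum_ta_{tr}u_t-\sum_db_{rd}v_d-\sum_{p=(r,q)\in\bar P}(\gamma^1_p+\gamma^3_p)-\sum_{p=(q,r)\in\bar P}(\gamma^2_p+\gamma^3_p).\tag{8}
$$

Thus $\bar c_r$ is computed before any missing row is added, as in Appendix B of Uçar et al. (2017). Dual feasibility and strong duality give $\bar c_r\ge0$ for $r\in\bar R$, together with

$$
\gamma^1_p+\gamma^2_p+\gamma^3_p\ge z_p\quad(p\in\bar P),\qquad \bar Z=\sum_tu_t+\sum_dC^dv_d+\sum_kz_k+\sum_{p\in\bar P}\gamma^3_p.\tag{9}
$$

When pricing a missing route $r$, the thinking-ahead approach assigns dual values to the rows of each missing pair $p$ containing $r$. The row $y_r-x_p\ge0$ receives $z_p$, and the other two receive zero. This leads to the *thinking-ahead condition*

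$$
\bar c_r\ge\sum_{p\in N:\ r\text{ occurs in }p}z_p,\qquad r\in R\setminus\bar R.\tag{10}
$$

To weaken this requirement, let $\mathcal F_r^k$ consist of the pairs $(r,q)$ and $(q,r)$ in $N(k)$ with $\bar c_q<z_k$. Let $S_r^k$ be the set of these partners $q$. The *star condition* is

$$
\sigma_r^k:=\bar c_r+\sum_{q\in S_r^k}\bar c_q-|\mathcal F_r^k|z_k\ge0,\qquad r\in R\setminus\bar R,\ k\in K.\tag{11}
$$

The published theorem takes the dual values from an optimal basis and assigns the missing ones by thinking ahead. It asserts that (11) then makes $(\bar y,\bar x)$ optimal for the LP relaxation.

## 4. Proposed Termination Conditions

In this section, we give one inequality and derive both corrections from it. The dual solution need not be basic.

### 4.1. A Weak Duality Inequality

Let $g_k(x)=1-\sum_{p\in\bar P(k)}x_p$ be the part of requirement (4) that the existing pairs leave unmet. The next lemma says that a solution pays $\bar c_r$ per unit of route $r$ and saves at most $z_k$ per unit of $g_k(x)$.

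**Lemma 4.1** *The point $(\bar y,\bar x)$ is feasible for the LP relaxation. Moreover, if $y,x\ge0$ satisfy (2), (3), and the constraints (5)–(6) for $p\in\bar P$, then*

$$
\sum_{r\in R}c_ry_r-\bar Z\ \ge\ \sum_{r\in R}\bar c_ry_r-\sum_{k\in K}z_kg_k(x).\tag{12}
$$

*Proof.* See Appendix A. □

### 4.2. Optimality for the LP Relaxation

Condition (11) compares the reduced cost of the routes in a star with the dual value of its pairs. The published conclusion follows if we make this comparison for every family of missing pairs.

**Theorem 4.1** *The point $(\bar y,\bar x)$ is optimal for the LP relaxation of* (**RMDVSP**) *when the following* family condition *holds:*

$$
\bar c_r\ge0\quad(r\in R),\qquad\sum_{r\in V(\mathcal F)}\bar c_r\ge\sum_{p\in\mathcal F}z_p\quad(\mathcal F\subseteq N).\tag{13}
$$

*Proof.* See Appendix B. □

No rule that certifies optimality by filling in the missing dual values can stop earlier than (13).

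**Corollary 4.1** *If the dual solution of the SRMP extends to a feasible dual solution of the LP relaxation with value $\bar Z$, then (13) holds. In particular, (10) implies (13), and hence LP optimality.*

*Proof.* See Appendix B. □

Given $\bar c\ge0$ and an explicit list of the missing pairs, finding a most violated family is the selection problem of Rhys (1970). Pairs have benefits $z_p$, and routes have shared fixed costs $\bar c_r$. This problem is solved by a minimum cut (Balinski 1970). The list may be exponentially long, so we make no claim of polynomial time in the number of trips.

### 4.3. Consequences of the Published Condition

We now keep (11) unchanged. Part (a) of the next theorem concerns a single star, which is the situation analyzed by the published pivot argument. Part (b) recovers the purpose of the algorithm, a valid lower bound. Its assumption is the convention of Uçar et al. (2017, Section 4.1), who use separate copies of a route for different disruptions.

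**Theorem 4.2** *Suppose that the star condition (11) holds.*

*(a) Fix $r\notin\bar R$ and $k\in K$. Add to the SRMP the routes in $\{r\}\cup S_r^k$ and the pairs in $\mathcal F_r^k$ with their linking constraints, but no other pairs. The optimal value remains $\bar Z$.*

*(b) Suppose also that no route occurs in pairs of two different disruptions. Then every feasible solution of* (**RMDVSP**) *satisfies*

$$
\sum_{r\in V(P(k))}\bar c_ry_r\ge z_kg_k(x),\qquad k\in K,\tag{14}
$$

*and $(\bar y,\bar x)$ is optimal for the LP relaxation with (14) added. In particular,*

$$Z_{LP}\le\bar Z\le Z_{IP}.$$

*Part (b) remains true if (11) is replaced by the weaker* pair condition

$$
\bar c_r\ge0\quad(r\in R),\qquad\bar c_r+\bar c_q\ge z_p\quad(p=(r,q)\in N).\tag{15}
$$

*Proof.* See Appendix C. □

Condition (15) has the form of the test that Uçar et al. (2017, equation (38)) use as a heuristic. Under their convention, it already certifies a lower bound, provided that it is checked for all missing pairs with the reduced costs (8).

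## 5. A Counterexample

In this section, we give instances on which the published theorem fails, and we compare the termination conditions on them.

Fix an integer $m\ge2$ and a number $M\ge2$. There are $2m+2$ trips and one depot with $2m+2$ vehicles. All relocation times are zero. The timetable is as follows.

| Trips | Start | End |
|---|---|---|
| $\alpha_0,\alpha_1,\dots,\alpha_m$ | 0 | 1 |
| $\beta_1,\dots,\beta_m$ | 2 | 5 |
| $\beta_0$ | 4 | 5 |

The routes are exactly the single trips and the sequences $(\alpha_i,\beta_j)$. Arcs to and from the depot cost $0$. The arcs $(\alpha_0,\beta_1)$ and $(\alpha_1,\beta_0)$ cost $1$, and all other arcs cost $M$.

The only disruption delays the end of $\alpha_0$ to time $3$, after which only $\beta_0$ can follow it. The recovery pairs are therefore exactly

$$
(r_j,q_i),\quad1\le i,j\le m,\qquad\text{where }r_j=(\alpha_0,\beta_j),\quad q_i=(\alpha_i,\beta_0).
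$$

Let $\bar R$ consist of $r_1$, $q_1$ and all single-trip routes. Then $\bar P=\{(r_1,q_1)\}$.

**Theorem 5.1** *For these instances, $\bar Z=2$ and all optimal bases of the SRMP give the same dual solution. For this solution:*

*(a) The star condition (11) holds, with strict inequalities if $M>2$.*

*(b) We have $Z_{LP}\le(2+2(m-1)M)/m^2$. Hence the published theorem fails whenever $2\le M<m+1$.*

*(c) The family condition (13) holds if and only if $M\ge m+1$. The thinking-ahead condition (10) holds if and only if $M\ge2m$.*

*Proof.* See Appendix D. □

For $m=M=2$, there are six trips. The algorithm stops at value $2$, although the LP relaxation has a solution of value $3/2$. The missing pairs form the path

$$r_1\ -\ q_2\ -\ r_2\ -\ q_1.$$

Its routes have reduced costs $0,2,2,0$, and each pair has dual value $2$. No star is profitable, but the whole path costs $4$ and earns $6$.

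With $M=2$ and $m\to\infty$, the LP value tends to zero while $\bar Z$ remains $2$. For $m+1\le M<2m$, condition (13) certifies optimality and (10) does not. Thus the corrected test is still a strict improvement on thinking ahead.

The failure persists under the following variations in the reading of (11).

- ◇ Suppose that (11) is imposed on $r\in\bar R$ as well. It still holds, because these routes have $\mathcal F_r^k=\emptyset$ and $\bar c_r=0$.
- ◇ Suppose that the thinking-ahead values of the pairs in $\mathcal F_r^k$ are subtracted from $\bar c_r$ before (11) is evaluated. Take $m=M=4$. Each missing route that occurs in a pair then has reduced cost $2$. The families are unchanged and (11) holds, yet $Z_{LP}\le13/8<2$.

One could instead subtract from each missing route the values of *all* its missing pairs before evaluating (11). The resulting condition implies (10), so it is valid by Corollary 4.1. However, it never stops earlier than thinking ahead, and it is not the condition used in the published proof.

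## 6. Conclusions

The termination condition of Uçar et al. (2017) does not guarantee an optimal solution of the LP relaxation. With nonnegative reduced costs, the guarantee is restored by testing all families of missing pairs. When each route column serves at most one disruption, the published condition still gives a valid lower bound for the integer problem, and so does the simpler pair condition. Both corrections rest on the single inequality (12).

## References

Balinski, M. L. (1970). On a selection problem. *Management Science*, 17(3):230–231.

Charikar, M. (2000). Greedy approximation algorithms for finding dense components in a graph. In *Approximation Algorithms for Combinatorial Optimization*, LNCS 1913, pages 84–95. Springer.

Hakimi, S. L. (1965). On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute*, 279(4):290–308.

Muter, İ., Birbil, Ş. İ., and Bülbül, K. (2013). Simultaneous column-and-row generation for large-scale linear programs with column-dependent-rows. *Mathematical Programming*, 142(1–2):47–82.

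Muter, İ., Birbil, Ş. İ., and Bülbül, K. (2018). Benders decomposition and column-and-row generation for solving large-scale linear programs with column-dependent-rows. *European Journal of Operational Research*, 264(1):29–45.

Muter, İ., Birbil, Ş. İ., Bülbül, K., and Şahin, G. (2010). A note on "A LP-based heuristic for a time-constrained routing problem". Technical report, Sabancı University.

Rhys, J. M. W. (1970). A selection problem of shared fixed costs and network flows. *Management Science*, 17(3):200–207.

Spliet, R. (2024). A simple perspective on simultaneous column and row generation. *Operations Research Forum*, 5.

Uçar, E., Birbil, Ş. İ., and Muter, İ. (2017). Managing disruptions in the multi-depot vehicle scheduling problem. *Transportation Research Part B: Methodological*, 105:249–269.

## Appendix A. Proof of Lemma 4.1

*Proof.* For feasibility, only the rows of missing pairs need to be checked. A missing pair $p$ has $\bar x_p=0$. One of its routes lies outside $\bar R$ and has value zero, and the other has value at most one by (2). Hence (5) and (6) hold.

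For the inequality, multiply (8) by $y_r$ and sum over $R$. Constraints (2), (3), (5) and (6), together with the signs of the dual variables, give

$$
\begin{aligned}
\sum_{r\in R}(c_r-\bar c_r)y_r
&\ge\sum_tu_t+\sum_dC^dv_d+\sum_{p=(r,q)\in\bar P}\big[\gamma^1_py_r+\gamma^2_py_q+\gamma^3_p(y_r+y_q)\big]\\
&\ge\sum_tu_t+\sum_dC^dv_d+\sum_{p\in\bar P}\big[\gamma^3_p+(\gamma^1_p+\gamma^2_p+\gamma^3_p)x_p\big].
\end{aligned}
$$

By (9) and $x\ge0$, the last expression is at least $\bar Z-\sum_kz_kg_k(x)$. □

## Appendix B. Proofs of Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1.* Let $(y,x)$ be feasible for the LP relaxation. For $\tau\ge0$, apply (13) to $\mathcal F=\{p\in N:x_p>\tau\}$. By (5), each route in $V(\mathcal F)$ has $y_r>\tau$. Since $\bar c\ge0$,

$$
\sum_{r:\ y_r>\tau}\bar c_r\ \ge\sum_{p\in N:\ x_p>\tau}z_p.
$$

Integrating over $\tau\ge0$ and then using (4), we obtain

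$$
\sum_r\bar c_ry_r\ \ge\ \sum_{p\in N}z_px_p\ \ge\ \sum_kz_kg_k(x).
$$

By Lemma 4.1, the cost of $(y,x)$ is at least $\bar Z$, and the feasible point $(\bar y,\bar x)$ attains this value. □

*Proof of Corollary 4.1.* An extension has dual value $\bar Z+\sum_{p\in N}\gamma_p^3$. If this equals $\bar Z$, then $\gamma_p^3=0$ on $N$, since these values are nonpositive. Regard $\gamma_p^1$ and $\gamma_p^2$ as nonnegative charges on the two routes of a missing pair $p$. Dual feasibility now says that the two charges of $p$ total at least $z_p$, and that the charges on each route $r$ total at most $\bar c_r$. Hence $\bar c\ge0$, and summing the charges of the pairs in $\mathcal F$ gives (13).

If (10) holds, such an extension is obtained by charging each missing pair's value $z_p$ entirely to one of its routes outside $\bar R$. □

## Appendix C. Proof of Theorem 4.2

*Proof.* We first show that (11) implies (15). Let $r\notin\bar R$. Since $|\mathcal F_r^k|\ge|S_r^k|$ and $z_k\ge0$,

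$$
0\le\sigma_r^k\le\bar c_r+\sum_{q\in S_r^k}(\bar c_q-z_k).
$$

Each term of the sum is negative. Thus $\bar c_r\ge0$, and $\bar c_r+\bar c_q\ge z_k$ for $q\in S_r^k$. Any other partner $q$ of $r$ in $N(k)$ has $\bar c_q\ge z_k$, so the same inequality holds for it. Every missing pair contains a route outside $\bar R$, and $\bar c\ge0$ on $\bar R$. This proves (15).

(a) Let $(y,x)$ be feasible for the enlarged problem, extended by zeros. Then $g_{k'}(x)\le0$ for $k'\ne k$, and $g_k(x)\le\sum_{p\in\mathcal F_r^k}x_p$. For $q\in S_r^k$, let $\mu_q\ge1$ be the number of pairs in $\mathcal F_r^k$ containing $q$. Using (5), the inequalities $0\le\bar c_q<\mu_qz_k$, and (11), we get

$$
z_kg_k(x)-\sum_{q\in S_r^k}\bar c_qy_q
\le\sum_{q\in S_r^k}(\mu_qz_k-\bar c_q)\min\{y_r,y_q\}
\le(\bar c_r-\sigma_r^k)y_r\le\bar c_ry_r.
$$

Hence the right-hand side of (12) is nonnegative. The point $(\bar y,\bar x)$ remains feasible, so the optimal value is $\bar Z$.

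(b) We use only (15). If $g_k(x)\le0$, then (14) holds for $k$ because its left-hand side is nonnegative. In particular, $(\bar y,\bar x)$ satisfies (14).

If an integer feasible solution has $g_k(x)>0$, then $g_k(x)=1$. By (4) and (5), some $(r,q)\in N(k)$ has $y_r=y_q=1$. The left-hand side of (14) is then at least $\bar c_r+\bar c_q\ge z_k$. Thus (14) is valid.

Finally, the sets $V(P(k))$ are disjoint and $\bar c\ge0$. Summing (14) over $k$ therefore gives $\sum_r\bar c_ry_r\ge\sum_kz_kg_k(x)$. By Lemma 4.1, every solution of the strengthened relaxation costs at least $\bar Z$, and $(\bar y,\bar x)$ attains this value. □

## Appendix D. Proof of Theorem 5.1

We omit the indices of the single disruption, the single depot and the single existing pair.

*Proof.* In the SRMP, constraints (2), (4) and (5) force $x=y_{r_1}=y_{q_1}=1$. The remaining $2m-2$ trips are covered by their single-trip routes. Hence $\bar Z=2$, and $2m$ vehicles are used.

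By complementary slackness, every optimal dual solution has $v=0$ and $u_t=0$ on those remaining trips, and it satisfies

$$
\gamma^1=1-u_{\alpha_0}-u_{\beta_1}-\gamma^3,\qquad
\gamma^2=1-u_{\alpha_1}-u_{\beta_0}-\gamma^3,\qquad
z=\gamma^1+\gamma^2+\gamma^3.
$$

The remaining dual constraints reduce to $u_{\alpha_0},u_{\alpha_1},u_{\beta_0},u_{\beta_1},\gamma^3\le0$, since these imply $\gamma^1,\gamma^2,z\ge0$. The optimal dual face is thus parametrized by an orthant, and its only vertex has these five values equal to zero. Every optimal basis therefore gives

$$
u=0,\qquad v=0,\qquad(\gamma^1,\gamma^2,\gamma^3)=(1,1,0),\qquad z=2.
$$

By (8), $\bar c_r=0$ for $r\in\bar R$ and $\bar c_r=M$ otherwise. In particular, pricing individual routes adds no column.

(a) Let $j\ge2$. Since $M\ge2$, the only partner of $r_j$ with reduced cost below $z=2$ is $q_1$. Hence $\sigma_{r_j}=M-2$, and by symmetry $\sigma_{q_j}=M-2$. Every other missing route occurs in no pair and has $\sigma=M$.

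(b) Set $y_{r_j}=y_{q_i}=x_{(r_j,q_i)}=1/m^2$ for all $1\le i,j\le m$. Give the single-trip routes of $\alpha_0$ and $\beta_0$ the value $1-1/m$, and the other single-trip routes the value $1-1/m^2$. Set all remaining variables to zero.

Each trip is covered exactly once, so (2) holds. This implies $\sum_ry_r\le|T|=2m+2$, which is (3). The $m^2$ pair variables sum to one, so (4) holds. Constraints (5) hold with equality, and (6) reads $1/m^2\le1$. The cost is $(2+2(m-1)M)/m^2$, which is less than $2$ exactly when $M<m+1$.

(c) If $M<m+1$, then (13) fails by part (b) and Theorem 4.1. Now let $M\ge m+1$. Suppose that $\mathcal F\subseteq N$ uses $i$ of the routes $r_2,\dots,r_m$ and $j$ of the routes $q_2,\dots,q_m$. Then $|\mathcal F|\le(i+1)(j+1)-1$. Since $i,j\le m-1$,

$$
z|\mathcal F|\le2ij+2(i+j)\le(m+1)(i+j)\le M(i+j)=\sum_{r\in V(\mathcal F)}\bar c_r.
$$

Thus (13) holds. Finally, each of $r_2,\dots,r_m,q_2,\dots,q_m$ occurs in exactly $m$ missing pairs, and the other missing routes occur in none. Condition (10) is therefore equivalent to $M\ge2m$. □
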